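# On the Price of Low Jacobian Rank in State Diffusion: A Sharp Deviation Law, Optimal Denoisers, and Composite Gains

Claude

*Autonomous unpublished manuscript*

## Abstract

A denoiser conditioned on an agent's history represents states by its fixed points. Wang, Dong, Jiang, Parkes and Tambe observed that these fixed points lie farther from the true states when the Jacobian rank is lower, and they explained this with a linear surrogate. We determine how much deviation a low rank actually forces. Let the state have dimension $d$, let the fixed point depend on the history with Jacobian rank at most $r$ and Lipschitz constant $L$, and put $\kappa=rL/d$. For Gaussian states, and more generally for priors with a controlled score, the mean squared deviation is bounded below by a constant when $\kappa\le 1/2$. Once $\kappa$ exceeds an absolute constant, the optimal mean squared deviation is $\Theta(\kappa)^{-r}$ and the optimal median deviation is $\exp(-\Theta(\kappa)^r)$. All implied constants are absolute. In comparison, the best rank-$r$ linear model has error $1-r/d$ on Gaussian states. We also show that one sweep of composite diffusion over $n$ agents can raise the error to its $n$-th power, and that this exponent is optimal.

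## 1 Introduction

An agent in a decentralized POMDP (Dec-POMDP) must infer the global state from its local history. Wang et al. [1] do this by iterating a history-conditioned denoiser until it reaches a stable fixed point. A learned denoiser is imperfect, so this fixed point misses the state. Their experiments tie the size of the miss to the *Jacobian rank*, the rank of the derivative of the fixed point with respect to the history. Their analysis bounds the miss by the residual of a local linear regression. Their guarantee for composite diffusion is then stated in terms of these individual deviations.

This leaves open whether low rank is an obstacle in itself. A linear map of rank $r$ discards $d-r$ directions. A nonlinear map of rank $r$ can respond to different directions at different inputs, and it can fit any finite dataset. To know how far deviation bounds can be improved, one must optimize over all such maps and measure the error on new states. We solve this problem up to absolute constants in the base of the exponential, simultaneously in the dimension $d$, the rank $r$ and the Lipschitz constant $L$.

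Our first contribution is a lower bound that holds for every architecture. With $\kappa=rL/d$, the mean squared deviation is at least $(C(1+\kappa))^{-r}$. The bound extends to numerical rank, and a version for the median extends to denoisers with several attractors.

Our second contribution is a smooth denoiser that matches this bound. Its mean squared deviation is exponentially small in $r$, and its median deviation is doubly exponentially small. For example, rank $d/100$ and a constant $L$ give error $e^{-\Omega(d)}$ on Gaussian states, where a linear model of that rank loses 99% of the variance. Even rank one gives any fixed accuracy with $L=O(d)$.

Our third contribution concerns cooperation. Theorems 7 and 8 of [1] bound the error of composite diffusion by the maximum and by the average of the individual deviations. We show that for a fixed number $n$ of agents, the best error after one sweep is $\Theta(\kappa)^{-nr}$. This is the $n$-th power of the best individual error.

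**Related Works.** Later work on state diffusion propagates a given noise-prediction error through the sampler [2]. Rank constraints in score matching have been analyzed with random matrix theory [3]. Takhanov et al. [4] train autoencoders under a Jacobian rank constraint, and Jacot [5] separates Jacobian rank from the width of a bottleneck. We know of no earlier matching bounds for reconstruction under a Jacobian rank constraint, even in a fixed dimension.

Bottlenecks are better understood, through stable widths [6], topology [7], and sharp bounds for particular architectures [8]. They behave very differently. If the map is a composition of Lipschitz maps through $\mathbb R^r$, a covering argument as in [6] shows that small error on Gaussian states requires the product of their constants to be exponential in $d/r$. Under a rank constraint alone, we find that order $d/r$ is necessary and sufficient.

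Maps with low-rank derivative have also been studied qualitatively in analysis [9, 10, 11]. Combining Brouwer's theorem with the area formula is standard there, and our lower bound makes that argument quantitative. Our construction borrows several ideas. Gluing random partitions across scales comes from Lipschitz extension theory [12, 13], and the case $r=1$ is a relative of the ultrametric subsets of Mendel and Naor [14]. The advantage of round cells over cubes is the theme of [15]. Our single-scale quantizer is a Moreau–Yosida regularization, whose linear pieces form Edelsbrunner's mixed complex [16]. The face densities of Poisson–Voronoi tessellations are classical [17]; we prove the periodic estimate that we need.

## 2 Rank and Deviation of Fixed Points

We follow the notation of [1]. The state is $s\in\mathbb R^d$, a history is a vector $\tau\in\mathbb R^m$, and a denoiser is a $C^1$ map $f(\tau,y)$ with $y,f\in\mathbb R^d$. A fixed point $y^*=f(\tau,y^*)$ is *stable* if $\partial f/\partial y$ has spectral radius less than one there. The set of stable fixed points is $\mathcal F(\tau)$. By the implicit function theorem, each of them moves with $\tau$, with derivative
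$$J^+=\Big(I-\frac{\partial f}{\partial y}\Big)^{-1}\frac{\partial f}{\partial \tau}.$$
The Jacobian rank of [1] is the rank of $J^+$.

To isolate approximation error from missing information, we first take $\tau=s$ and a single fixed point $g(s)$. Then $J^+$ is the Jacobian $J_g$ of $g$. Conversely, every smooth $g$ is the globally attracting fixed point of the denoiser $f(\tau,y)=(g(\tau)+y)/2$. General histories return in Corollary 1 and Theorem 4.

**Definition 1 [Low-rank map].** An *$(r,L)$-map* is an $L$-Lipschitz map whose Jacobian has rank at most $r$ almost everywhere. Its *capacity* is $\kappa=rL/d$. For $g:\mathbb R^d\to\mathbb R^d$, the *deviation* is $D_g(s)=\|g(s)-s\|$.

**Definition 2 [Regular prior].** A state distribution is *regular* if $\mathbb E\|s\|^2\le1$ and it has a positive, locally Lipschitz density $p$ with $\|\nabla\log p(s)\|\le 2d(1+\|s\|)$ almost everywhere.

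Examples are $\mathcal N(0,I/d)$, independent centered Laplace coordinates of variance $1/d$, and any distribution on the ball of radius $1/2$ convolved with $\mathcal N(0,I/(2d))$.

Throughout, $1\le r<d$, and $c,C$ denote positive absolute constants that may change between statements. We write $\log_+x=\max(\log x,0)$ and $\operatorname{med}D=\inf\{\varepsilon:\mathbb P(D\le\varepsilon)\ge1/2\}$.

**Theorem 1 [Rank–Deviation Law].** *For every regular prior and every $\kappa\ge C$, with infima taken over $(r,L)$-maps,*
$$\Big(\frac c\kappa\Big)^r\le\inf_g\mathbb E\,D_g^2\le\Big(\frac C\kappa\Big)^r,\qquad e^{-(C\kappa)^r}\le\inf_g\operatorname{med}D_g\le e^{-(c\kappa)^r}.$$
*A single $C^\infty$ map attains both upper bounds, and these need only $\mathbb E\|s\|^2\le1$. If instead $\kappa\le1$, every $(r,L)$-map has $\mathbb E D_g^2\ge(1-\kappa)^2/16$ under every regular prior.*

Section 3 gives the lower bounds and Section 4 gives the construction. They are combined in Appx. A.5.

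## 3 Low Rank Forces Deviation

### 3.1 Example

Take $d=2$ and $r=1$. If $D_g<\rho$ on a whole circle of radius $2\rho$, then by Brouwer's theorem the image of $g$ contains a disc. This is impossible because $\det J_g=0$. So every such circle contains a state with deviation at least $\rho$.

The same argument finds a bad state in any dimension. However, Lipschitz continuity only spreads its error over a ball of relative volume about $L^{-d}$. We need the much larger probability $(c/\kappa)^r$.

### 3.2 A Lower Bound at Every Scale

We prove the lower bound under weaker hypotheses than those of Theorem 1.

**Theorem 2 [Unavoidable Deviation].** *Let the prior be regular and let $g:\mathbb R^d\to\mathbb R^d$ be Lipschitz. Suppose that the singular values $\sigma_1\ge\dots\ge\sigma_d$ of $J_g$ satisfy $\sigma_1+\dots+\sigma_r\le rL$ almost everywhere, and that one of the following holds:*

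1. *$\sigma_{r+1}=0$ almost everywhere;*
2. *$\sigma_{r+1}\le1/2$ almost everywhere, and $r\log(4L)\le d/3$.*

*Then, with $M=(C(1+\kappa))^r$,*
$$\mathbb E D_g^2\ge\frac1M\qquad\text{and}\qquad\mathbb P(D_g\le\varepsilon)\le6\,\varepsilon^{1/M}\quad\text{for all }\varepsilon>0.$$
*In case 1, if $\kappa\le1$, then also $\mathbb E D_g^2\ge(1-\kappa)^2/16$.*

Case 2 covers Jacobians that have low rank only numerically, as one expects of trained networks.

The proof is in Appx. A.1 and A.2. We form a map that equals $g$ where the deviation is below $\rho$ and equals the identity where it is above $2\rho$. This map is onto, yet it collapses the first region. The intermediate region must therefore expand to fill the gap. With a suitable interpolation, it expands by a factor of at most $(C(1+\kappa))^r$. So each halving of the tolerance loses a definite fraction of the remaining states.

### 3.3 Local Histories and Several Attractors

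A *smooth sensor* is a history of the form $\tau=O(s,\xi)$, where the noise $\xi$ is independent of $s$ and $O(\cdot,\xi)$ is $C^1$ and 1-Lipschitz. Observing a subset of the coordinates with additive noise is an example.

**Corollary 1.** *Suppose that $f$ has exactly $K$ stable fixed points for each $\tau\in\mathbb R^m$, and that $\operatorname{rank}J^+\le r$ and $\|J^+\|\le L$ at all of them. For every regular prior and smooth sensor,*
$$\mathbb P\big(\operatorname{dist}(s,\mathcal F(\tau))\le\varepsilon\big)\le6K\varepsilon^{1/M}.$$
*If $K=1$, then also $\mathbb E\operatorname{dist}(s,\mathcal F(\tau))^2\ge1/M$.*

**Finding 1.** Under these hypotheses, any rank deficiency makes the deviation positive almost surely, even if an oracle selects the best attractor. When $\tau=s$, the unconstrained regression residual of [1, Theorem 6] is zero. That residual therefore cannot bound the deviation of a rank-deficient denoiser on new states.

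## 4 Optimal Low-Rank Denoisers

### 4.1 Example

Round each coordinate of $s$ with a fine staircase whose flat steps are joined by ramps of slope $L$. The ramps occupy a fraction $1/L$ of the line. With independent random offsets, the Jacobian rank at a given state is binomial with parameters $d$ and $1/L$. It reaches $r$ with probability at most $\binom drL^{-r}\le(e/\kappa)^r$.

This suggests the rate in Theorem 1. But the map has rank $d$ near every corner of the grid, and the example of Section 3.1 shows that no small modification can repair this.

### 4.2 Changing Scale to Avoid High Rank

We use a randomly shifted quantizer at every dyadic scale. When the state approaches a place where the current quantizers have high rank, the map moves continuously to a coarser scale. Changing scale costs only one unit of rank.

The shape of the cells also matters. With cubes, our estimate would lose a factor $\sqrt{d/r}$ in $L$. We instead split the coordinates into $r$ blocks and use a Voronoi tessellation with round cells in each block.

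**Theorem 3 [Low-Rank Quantizer].** *There is an absolute constant $C_2$ with the following property. Let $\kappa\ge C_2$, $q=(C_2/\kappa)^r$ and $\eta>0$. There is a random $C^\infty$ $(r,L)$-map $(g,R):\mathbb R^d\to\mathbb R^d\times(0,\infty)$ such that $D_g\le R$ everywhere and*
$$\mathbb P\big(R(s)>\varepsilon\big)\le q\,\log_+\frac{320\|s\|}{\varepsilon}\qquad\text{for every }s\in\mathbb R^d\text{ and }\varepsilon\ge\eta.$$

The proof is in Appx. A.3 and A.4. The construction does not depend on the prior. Within the same rank budget it also outputs an error certificate $R$, which we use in the next section.

**Finding 2.** A linear surrogate does not predict the best deviation at a given rank. For $\mathcal N(0,I/d)$, the best rank-$r$ linear map has error $1-r/d$, whatever its norm. Nonlinear maps can trade rank against sensitivity, and their error starts to fall exponentially once $rL$ is a large enough multiple of $d$.

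## 5 Composite Diffusion

Composite diffusion [1] applies the agents' denoisers in a fixed cyclic order:
$$y^{(\ell)}=f_{i_\ell}(\tau_{i_\ell},y^{(\ell-1)}).$$
A *sweep* consists of $n$ steps, one per agent. We allow a separate $f_i$ for each agent, since a shared network can read the agent's index from the history. Call $f_i$ *admissible* if everywhere
$$\operatorname{rank}\frac{\partial f_i}{\partial\tau}\le r,\qquad\Big\|\frac{\partial f_i}{\partial\tau}\Big\|\le L,\qquad\Big\|\frac{\partial f_i}{\partial y}\Big\|\le1.$$

**Theorem 4 [Ranks Add].** *Let the prior be regular, $nr<d$ and $\kappa\ge C$.*

*(a) Consider any admissible denoisers and smooth sensors, with $y^{(0)}$ and the sensor noises jointly independent of $s$. Then*
$$\mathbb E\|y^{(n)}-s\|^2\ge\Big(\frac c{n\kappa}\Big)^{nr}.$$
*If a sweep is $\tfrac12$-Lipschitz in $y$, the same bound holds for $\lim_{k\to\infty} y^{(kn)}$.*

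*(b) For $\tau_i=s$, there are smooth admissible denoisers such that, for every agent order, every $y^{(0)}$ and every $\ell\ge n$,*
$$\mathbb E\|y^{(\ell)}-s\|^2\le n!\,\Big(\frac C\kappa\Big)^{nr}.$$
*Each of these denoisers is a strict contraction in $y$, and its fixed point is an $(r,L)$-map of $s$.*

The proof is in Appx. A.6. In (b), each agent pulls the current estimate toward its own certified ball and almost preserves an estimate that is already inside it. A sweep is therefore about as accurate as the agent with the best certificate at that state.

**Finding 3.** By Theorem 2, each agent in (b) has mean squared deviation at least $(c/\kappa)^r$ on its own. For fixed $n$, composition multiplies the exponent by $n$, and one sweep can do no better. This gain occurs although all agents have the same information.

## 6 Closing Remarks

The cost of a low Jacobian rank is governed by $r$ and by the capacity $rL/d$. This gives a rigorous form of the relation between rank and deviation observed in [1], and it shows how far guarantees based on rank can be improved.

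Our results concern what denoisers can represent. We do not bound the size of a network that implements the construction, and we do not claim that training finds it. Our constants are large and unoptimized. The exact capacity at which exponential decay begins remains open, as does the optimal dependence on $n$ in Theorem 4.

## A Mathematical Derivations

We use two standard facts about locally Lipschitz maps [18]. First, two such maps have equal Jacobians almost everywhere on the set where they agree. Second, the area formula states that for $F:\mathbb R^d\to\mathbb R^d$ and Borel $p\ge0$,
$$\int p(F(x))\,|\det J_F(x)|\,dx=\int p(y)\,\#F^{-1}(y)\,dy.$$
The volume $\omega_k$ of the unit ball in $\mathbb R^k$ satisfies $(2/\sqrt k)^k\le\omega_k\le(5/\sqrt k)^k$.

### A.1 A Doubling Inequality

Let $g$ be as in Theorem 2. Put
$$a(x)=1+\|x\|,\qquad\Delta(x)=a(x)D_g(x),\qquad M_0=2048\,\big(16e(1+\kappa)\big)^r.$$

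**Lemma 1.** *Let $p$ be a positive, locally Lipschitz probability density with $\|\nabla\log p\|\le3da$ almost everywhere. Under $p$, for every $0<\rho\le1/48$,*
$$\mathbb P(\Delta<2\rho)\le M_0\,\mathbb P(\rho\le\Delta<2\rho).$$

*Proof.* In both cases of Theorem 2, almost everywhere,
$$\sigma_{r+1}\le\tfrac12,\qquad|\det J_g|\le\tfrac12e^{-d/4}.\tag{1}$$
In case 2, the second bound follows from the AM–GM inequality, which gives $|\det J_g|\le L^r2^{r-d}\le\frac12(4L)^r2^{-d}\le\frac12e^{d/3}2^{-d}$.

**The interpolating map.** Let $\rho_1=\rho+\rho/(d+1)$. Define a Lipschitz function $w$ by $w(t)=1$ for $t\le\rho_1$, $w(t)=0$ for $t\ge2\rho$, and
$$w(t)=\frac1d\Big(\frac\rho{t-\rho}-1\Big)\quad\text{for }\rho_1\le t\le2\rho.$$
Set $F(x)=x+w(\Delta(x))\,(g(x)-x)$. We abbreviate $w=w(\Delta(x))$ and $v=dw$.

The map $F$ is locally Lipschitz, and $\|F(x)-x\|\le2\rho w/a(x)\le2\rho$. For any $y$, the map $x\mapsto y+x-F(x)$ sends the closed ball of radius $2\rho$ about $y$ into itself. By Brouwer's theorem, $F$ is onto. The area formula then gives
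$$1\le\int p(F(x))\,|\det J_F(x)|\,dx.\tag{2}$$
On the segment from $x$ to $F(x)$ we have $a\le2a(x)$. Hence
$$p(F(x))\le e^{12\rho v}p(x)\le e^{v/4}p(x).\tag{3}$$

On $\{\Delta\ge2\rho\}$, the integrand in (2) equals $p$ almost everywhere. On $\{\Delta\le\rho_1\}$ we have $F=g$ and $v=d$, so (1) and (3) bound the integrand by $p/2$.

**The intermediate region.** Suppose $\rho_1<\Delta<2\rho$, and let $u=(g(x)-x)/D_g(x)$. Almost everywhere in this region,
$$J_F=(1-w)I+wJ_g+\Delta\,w'(\Delta)\,ub^\top,\qquad b=(J_g-I)^\top u+\frac{D_g}a\nabla a.$$
Since $w'(\Delta)=-(1+v)^2/(d\rho)$, we have $|\Delta w'(\Delta)|\le\beta/d$, where $\beta=2(1+v)^2$.

Let $S$ be the linear map that multiplies $u$ by $1/\beta$ and fixes $u^\perp$. For every unit vector $h$,
$$\|SJ_Fh\|\le1-w+w\|J_gh\|+\frac{|b^\top h|}d,\qquad|b^\top h|\le\|J_gh\|+\frac32.$$
Choose an orthonormal basis whose first $r$ vectors are the top right singular vectors of $J_g$. On their orthogonal complement, $J_g$ has norm at most $1/2$. In that complement choose $d-r-1$ basis vectors orthogonal to $b$, and then one more. For these three groups, respectively,
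$$\|SJ_Fh\|\le2+\frac{(1+v)\sigma_i}d,\qquad\|SJ_Fh\|\le1-\frac w2,\qquad\|SJ_Fh\|\le2.$$
Since $\det S=1/\beta$, Hadamard's inequality and AM–GM give
$$|\det J_F|\le2\beta\Big(1-\frac w2\Big)^{d-r-1}\Big(2+\frac{(1+v)\kappa}r\Big)^r\le4(1+v)^2\,e^{r-v/2}\,\big(2(1+\kappa)\big)^r\Big(1+\frac vr\Big)^r.$$
Now use $(1+v)^2\le256\,e^{v/8}$ and $(1+v/r)^r\le8^re^{v/8}$, together with (3). The exponentials in $v$ cancel, and the integrand in (2) is at most $M_0\,p/2$.

**Conclusion.** Substituting the three bounds into (2),
$$\mathbb P(\Delta<2\rho)\le\tfrac12\,\mathbb P(\Delta\le\rho_1)+\tfrac12M_0\,\mathbb P(\rho_1<\Delta<2\rho).$$
The first term on the right is at most half of the left side. Absorbing it proves the lemma. ∎

### A.2 Unavoidable Deviation

*Proof of Theorem 2.* For a regular prior, $\mathbb Ea^2\le4$, and hence $\mathbb Ea^{-2}\ge1/4$.

**Mean square.** The density $\tilde p=p\,a^{-2}/\mathbb Ea^{-2}$ satisfies $\|\nabla\log\tilde p\|\le2da+2\le3da$. Lemma 1 with $\rho=1/48$ gives $\tilde{\mathbb P}(\Delta\ge1/48)\ge1/M_0$. Therefore
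$$\mathbb ED_g^2=\mathbb Ea^{-2}\cdot\tilde{\mathbb E}\Delta^2\ge\frac1{4\cdot48^2M_0}.$$

**Small deviations.** Under $p$ itself, Lemma 1 says that $\mathbb P(\Delta<\rho)\le(1-1/M_0)\,\mathbb P(\Delta<2\rho)$. Iterating gives $\mathbb P(\Delta<2^{-j}/48)\le e^{-(j+1)/M_0}$ for $j\ge0$. Hence $\mathbb P(\Delta<t)\le(48t)^{1/M_0}$ for all $t>0$. For $\varepsilon\le1$,
$$\mathbb P(D_g\le\varepsilon)\le\mathbb P(\Delta<\sqrt\varepsilon)+\mathbb P(a\ge\varepsilon^{-1/2})\le2\varepsilon^{1/(2M_0)}+4\varepsilon\le6\varepsilon^{1/(2M_0)}.$$
Both claims follow once $C$ is large enough that $M\ge4\cdot48^2M_0$.

**Small capacity.** The vector field $p(x)(x-g(x))$ and its divergence are integrable, so the divergence integrates to zero. This is Stein's identity. In case 1 we have $\operatorname{tr}J_g\le rL$, so
$$d-rL\le\mathbb E\operatorname{tr}(I-J_g)=\mathbb E\langle g(s)-s,\nabla\log p(s)\rangle\le4d\,(\mathbb ED_g^2)^{1/2}.\qquad∎$$

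*Proof of Corollary 1.* By the implicit function theorem, each stable fixed point at $\tau_0$ extends to a local $C^1$ branch of stable fixed points with derivative $J^+$. Near $\tau_0$ these $K$ branches are distinct, so they exhaust $\mathcal F(\tau)$. The stable fixed points thus form a $K$-sheeted covering of $\mathbb R^m$. Since $\mathbb R^m$ is simply connected, the covering consists of global branches $y_1^*,\dots,y_K^*$.

For fixed $\xi$, each map $s\mapsto y_k^*(O(s,\xi))$ is an $(r,L)$-map by the chain rule. Apply Theorem 2, take a union bound over $k$, and average over $\xi$. ∎

### A.3 A Tessellation with Small Skeleta

Let $P\subset\mathbb R^k$ be nonempty, locally finite, and periodic under a full-rank lattice. Write $N(z)$ for the set of points of $P$ nearest to $z$, and $\nu(z)$ for the dimension of the affine hull of $N(z)$. For $z'$ near $z$ we have $N(z')\subseteq N(z)$, so $\nu$ is upper semicontinuous.

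A *face* is a nonempty set of the form $\{z:N(z)=N\}$. It is a relatively open convex subset of an affine subspace of codimension $\nu$. Let $V_j(P)$ be the total $(k-j)$-dimensional volume of the faces of codimension $j$, per unit volume of $\mathbb R^k$. Thus $V_0=1$. The *covering radius* of $P$ is $\sup_z\operatorname{dist}(z,P)$.

**Lemma 2.** *For every $k\ge1$ there is a periodic $P_k\subset\mathbb R^k$ with covering radius at most 1 and $V_j(P_k)\le(512k)^j$ for all $j$.*

*Proof.* For $k=1$ take $\mathbb Z$. For $k\ge2$, let $P$ be the periodic lift of a Poisson process of intensity $8^k/\omega_k$ on the torus $\mathbb R^k/3\mathbb Z^k$. Inside any ball of radius less than $3/2$, $P$ is an ordinary Poisson process.

Let $\mathcal E$ be the event that the covering radius is at most 1. A maximal $\frac12$-separated subset of the torus has at most $12^k/\omega_k\le(6\sqrt k)^k$ points. The ball of radius $\frac12$ about each of them is empty with probability $e^{-4^k}$. A union bound gives $\mathbb P(\mathcal E)>1/2$. On $\mathcal E$, each $N(z)$ consists of lifts of distinct Poisson points, so almost surely every $N(z)$ is affinely independent.

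Fix $1\le j\le k$. Let $h_0(z)\le h_1(z)\le\cdots$ be the distances from $z$ to the points of $P$, and define
$$W_\delta=\{z:\ h_0(z)\le1,\ \ h_j(z)^2\le h_0(z)^2+\delta\}.$$

On $\mathcal E$, consider a face with nearest points $b_0,\dots,b_j$. Let $Y$ be the set of vectors $y$ normal to the face with $|\langle y,b_i-b_0\rangle|\le1/4$ for $1\le i\le j$. Since $\|b_i-b_0\|\le2$, Hadamard's inequality shows that $Y$ has $j$-dimensional volume at least $4^{-j}$.

Let $z$ range over a compact subset of the face, let $y\in Y$, and let $\delta$ be small. Then the nearest point to $z+\delta y$ is one of the $b_i$, and the squared distances from $z+\delta y$ to the $b_i$ differ by at most $\delta$. Hence $z+\delta y\in W_\delta$. The torus has finitely many faces, so these tubes are disjoint for small $\delta$. Exhausting each face by compact sets gives
$$V_j\le4^j\liminf_{\delta\to0}\ \delta^{-j}\,3^{-k}\operatorname{vol}\big(W_\delta\cap[0,3)^k\big).$$
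By Fatou's lemma and stationarity,
$$\mathbb E[V_j\mathbf 1_{\mathcal E}]\le4^j\liminf_{\delta\to0}\delta^{-j}\,\mathbb P(0\in W_\delta).$$

For small $\delta$, the last probability can be computed for an ordinary Poisson process. There $X=(8h_0(0))^k$ is a standard exponential variable. Given $X$, the number of further points with squared norm at most $h_0(0)^2+\delta$ is Poisson with mean
$$m_\delta=(X^{2/k}+64\delta)^{k/2}-X.$$
This number is at least $j$ with probability at most $m_\delta^j/j!$. On $\{X\le8^k\}$, the ratio $m_\delta/\delta$ converges boundedly to $32kX^{1-2/k}$. Also $\mathbb EX^{j(1-2/k)}\le(j!)^{1-2/k}\le j!$. Therefore $\mathbb E[V_j\mathbf 1_{\mathcal E}]\le(128k)^j$.

By Markov's inequality, the probability that $\mathcal E$ holds and some $V_j$ exceeds $(512k)^j$ is at most $\sum_{j\ge1}4^{-j}=1/3$. Since $\mathbb P(\mathcal E)>1/2$, a suitable realization exists. ∎

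**Lemma 3.** *There is a periodic $P\subset\mathbb R^d$ with covering radius at most 1 and the following property. Let $Z=\{(z,z'):\nu(z)+\nu(z')\ge r\}$, and let $U,U'$ be independent and uniform on a period cell. Then, with $C_1=81920$,*
$$\mathbb P\big(\operatorname{dist}((U,U'),Z)\le u\big)\le(C_1du/r)^r\qquad\text{for all }u>0.$$

*Proof.* Write $d=k_1+\dots+k_r$ with $1\le k_i\le2d/r$, and take
$$P=r^{-1/2}\,(P_{k_1}\times\dots\times P_{k_r}).$$
Its covering radius is at most 1. The scaling multiplies $V_j$ by $r^{j/2}$, so each scaled factor has $V_j\le(1024\,d/\sqrt r)^j$.

The faces of $P\times P$ are products of faces of its $2r$ factors, and their codimensions add. For $j\ge r$, there are at most $2^{j+2r}\le8^j$ ways to distribute codimension $j$ among the factors. Hence
$$V_j(P\times P)\le(8192\,d/\sqrt r)^j\qquad(j\ge r).$$

The set $Z$ is closed, and it is the union of the faces of $P\times P$ of codimension at least $r$. For any point, a nearest point of $Z$ lies in one of these faces. The displacement is normal to that face, because the face is relatively open. The probability in question is therefore at most
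$$\sum_{j\ge r}V_j(P\times P)\,\omega_ju^j\le\sum_{j\ge r}(40960\,du/r)^j.$$
If $C_1du/r\le1$, this sum is at most $(C_1du/r)^r$. Otherwise the claim is trivial. ∎

### A.4 The Low-Rank Quantizer

**Lemma 4.** *Let $P$ be as in Lemma 3 and let $0<\mu<1$. There is a $C^\infty$, $(1/\mu)$-Lipschitz map $Q:\mathbb R^d\to\mathbb R^d$ with $\|Q(x)-x\|\le1$ such that, for every $x$, some $z$ satisfies $\|z-x\|\le2\mu$ and $\operatorname{rank}J_Q(x)\le\nu(z)$.*

*Proof.* The convex function $\psi(z)=\max_{b\in P}(\langle b,z\rangle-\|b\|^2/2)$ has subdifferential $\operatorname{conv}N(z)$. Let $z(x)$ minimize the strongly convex function $(1-\mu)\|z\|^2/2+\mu\psi(z)-\langle x,z\rangle$. The optimality condition defines a point $\bar Q(x)$ with
$$x=(1-\mu)z(x)+\mu\bar Q(x),\qquad\bar Q(x)\in\operatorname{conv}N(z(x)).$$
Monotonicity of the subdifferential gives
$$\|x-x'\|^2\ge(1-\mu)^2\|z(x)-z(x')\|^2+\mu^2\|\bar Q(x)-\bar Q(x')\|^2.$$
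So $z(\cdot)$ is continuous and $\bar Q$ is $(1/\mu)$-Lipschitz. The covering radius gives $\|\bar Q(x)-z(x)\|\le1$. Hence $\|\bar Q(x)-x\|\le1$ and $\|z(x)-x\|\le\mu$.

By continuity of $z(\cdot)$, every $x'$ is the center of an open ball of radius at most $\mu$ on which $\bar Q$ takes values in the affine hull of $N(z(x'))$. The family of all such balls is a periodic open cover, so it has a positive Lebesgue number. Let $Q$ be the convolution of $\bar Q$ with a smooth symmetric probability kernel whose support is small compared with that number.

Convolution preserves the Lipschitz bound and the bound $\|Q(x)-x\|\le1$. Near any $x$, the map $Q$ takes values in the affine hull of $N(z(x'))$ for some $x'$ with $\|x'-x\|\le\mu$. Take $z=z(x')$. ∎

*Proof of Theorem 3.* Let $C_2=720C_1$ and $\mu=45/L$. Since $L\ge\kappa\ge C_2$, we have $\mu\le1/8$. Take $Q$ from Lemma 4.

**One quantizer per scale.** Choose a smooth function $\chi$ with $\chi=0$ on $[0,2]$, $\chi=1$ on $[4,\infty)$ and $0\le\chi'\le1$. The map $T(y)=\chi(\|y\|)\,y$ is 5-Lipschitz and moves points by at most 4. Let $U_j$, $j\in\mathbb Z$, be independent and uniform on a period cell of $P$. Define
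$$Q_j(x)=2^j\,T\big(Q(2^{-j}x+U_j)-U_j\big).$$
Then $Q_j$ is smooth and $(5/\mu)$-Lipschitz, $\|Q_j(x)-x\|\le5\cdot2^j$, and $Q_j(x)=0$ whenever $\|x\|\le2^j$.

**Bad sets.** Define
$$B_j=\{x:\operatorname{rank}J_{Q_j}(x)+\operatorname{rank}J_{Q_{j+1}}(x)\ge r\},$$
and let $A_j(x)$ be the event that $\operatorname{dist}(x,B_j)<4\mu2^j$. Every point of $B_j$ has norm at least $2^j$. Since $4\mu\le1/2$,
$$A_j(x)\ \text{ implies }\ 2^j<2\|x\|.\tag{4}$$

Suppose $A_j(x)$ holds. By the chain rule and Lemma 4, there is $(z,z')\in Z$ with
$$\|z-(2^{-j}x+U_j)\|\le6\mu,\qquad\|z'-(2^{-j-1}x+U_{j+1})\|\le4\mu.$$
The two shifted points are independent and uniform modulo the period. Lemma 3 with $u=8\mu$ gives
$$\mathbb P(A_j(x))\le(360C_1/\kappa)^r\le q/2.\tag{5}$$

**Interpolating between scales.** Choose a smooth $\zeta:[1,2]\to[0,1]$ that equals 0 near 1, equals 1 near 2, and has $|\zeta'|\le2$. For $2^j\le t\le2^{j+1}$, set
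$$G(x,t)=\big(1-\zeta(2^{-j}t)\big)Q_j(x)+\zeta(2^{-j}t)\,Q_{j+1}(x).$$
This map is smooth on $\mathbb R^d\times(0,\infty)$ and satisfies
$$\|G(x,t)-x\|\le10t,\qquad\|\partial_xG\|\le5/\mu,\qquad\|\partial_tG\|\le30.$$
If $2^j\le t\le2^{j+1}$ and $x\notin B_j$, then $\operatorname{rank}\partial_xG(x,t)\le r-1$.

**Choosing the scale.** Let
$$t_0(x)=\max\Big\{\frac\eta{20},\ \sup_{j\in\mathbb Z}\Big(4\cdot2^j-\frac{\operatorname{dist}(x,B_j)}\mu\Big)\Big\}.$$
By (4), $t_0$ is finite. It is $(1/\mu)$-Lipschitz as a supremum of such functions. Mollify it at radius $\mu\eta/40$ and add $\eta/40$. This gives a smooth $(1/\mu)$-Lipschitz function $t$ with $t_0\le t\le2t_0$. Define
$$g(x)=G(x,t(x)),\qquad R(x)=10\,t(x).$$
Then $D_g\le R$, and $(g,R)$ has Lipschitz constant at most $(5+30+10)/\mu=L$.

**Rank.** Suppose $2^j\le t(x)\le2^{j+1}$. Then $x\notin B_j$, since otherwise $t(x)\ge4\cdot2^j$. So $\partial_xG$ has rank at most $r-1$ at $(x,t(x))$. The Jacobian of $(g,R)$ vanishes on $\ker\partial_xG\cap(\nabla t)^\perp$, which has codimension at most $r$. Its rank is therefore at most $r$ at every point.

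**Tail.** Suppose $R(x)>\varepsilon\ge\eta$. Then $t_0(x)>\varepsilon/20\ge\eta/20$, so $A_j(x)$ holds for some $j$ with $2^j>\varepsilon/80$. By (4), at most $\log_+(320\|x\|/\varepsilon)/\log2$ indices $j$ are possible. A union bound with (5) completes the proof. ∎

### A.5 The Rank–Deviation Law

*Proof of Theorem 1.* Theorem 2 gives $\mathbb ED_g^2\ge1/M$, $\operatorname{med}D_g\ge12^{-M}$, and the claim for $\kappa\le1$. These are the stated lower bounds.

For the upper bounds we use the identity
$$\int_0^\infty2\varepsilon\,\big(\log_+(b/\varepsilon)\big)^n\,d\varepsilon=\frac{n!\,b^2}{2^n}\qquad(n\ge1).\tag{6}$$
Take $\kappa\ge200C_2$, so that $q\le1/200$. Put
$$\varepsilon_*=\frac{320}{e^{1/(8q)}-1}\le e^{-1/(16q)},$$
and apply Theorem 3 with $\eta=\min(\varepsilon_*,\sqrt q)$. Average over both the map and the state. By (6), and by Jensen's inequality,
$$\mathbb ER^2\le\eta^2+\frac{320^2q}2\le51201\,q,\qquad\mathbb P(R>\varepsilon_*)\le q\log\Big(1+\frac{320}{\varepsilon_*}\Big)=\frac18.$$
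Now apply Markov's inequality over the map. The condition $\mathbb E_sR^2\le102402\,q$ fails with probability at most $1/2$. The condition $\mathbb P_s(R>\varepsilon_*)\le1/2$ fails with probability at most $1/4$. Some realization satisfies both, and since $D_g\le R$, it attains both upper bounds. ∎

### A.6 Composite Diffusion

*Proof of Theorem 4(a).* Condition on $y^{(0)}$ and the sensor noises, and write one sweep as $\Phi(s,y)$. By the chain rule, $\partial_s\Phi$ is a sum of $n$ matrices, each of rank at most $r$ and norm at most $L$. So it has rank at most $nr$, and its singular values sum to at most $nrL$. Apply Theorem 2 to $s\mapsto\Phi(s,y^{(0)})$, with rank $nr$ and capacity $n\kappa$.

If $\|\partial_y\Phi\|\le1/2$, the sweeps converge to the unique fixed point of $\Phi(s,\cdot)$. This fixed point is $C^1$ in $s$, with Jacobian $(I-\partial_y\Phi)^{-1}\partial_s\Phi$. The same argument applies with $2L$ in place of $L$. ∎

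*Proof of Theorem 4(b).* Draw independent maps $(g_i,R_i)$, $1\le i\le n$, from Theorem 3 with Lipschitz constant $L/3$. Thus $q=(3C_2/\kappa)^r$. Take $\eta^2=q^n$. At each state the tail probabilities multiply, so (6) gives
$$\mathbb E\min_iR_i(s)^2\le(1+320^2\,n!)\,q^n.\tag{7}$$
Fix a realization for which (7) holds with the expectation taken over $s$ alone.

Choose a smooth, concave, nondecreasing $\varphi:[0,\infty)\to[0,2]$ with $\varphi(t)=t$ on $[0,1]$. Let $\Pi(y)=\varphi(\|y\|)\,y/\|y\|$, with $\Pi(0)=0$. Then $J_\Pi$ is symmetric with eigenvalues in $[0,1]$, and $\|\Pi(y)-J_\Pi(y)y\|\le2$. For $0<\lambda<1$, define
$$f_i(s,y)=g_i(s)+\lambda R_i(s)\,\Pi(z),\qquad z=\frac{y-g_i(s)}{R_i(s)}.$$
This map is $\lambda$-Lipschitz in $y$, and its fixed point is $g_i(s)$. Its derivative in $s$ is
$$\big(I-\lambda J_\Pi(z)\big)J_{g_i}+\lambda\big(\Pi(z)-J_\Pi(z)z\big)\nabla R_i^\top.$$
This matrix has norm at most $L/3+2L/3=L$. It factors through the Jacobian of $(g_i,R_i)$, so its rank is at most $r$. Hence $f_i$ is admissible.

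Since $\|s-g_i\|\le R_i$, we have $f_i(s,s)=g_i+\lambda(s-g_i)$. Consequently, for every $y$,
$$\|f_i(s,y)-s\|\le3R_i,\qquad\|f_i(s,y)-s\|\le\|y-s\|+(1-\lambda)R_i.$$
For $\ell\ge n$, the last $n$ steps use each agent once. Apply the first inequality at the step of the agent with the smallest $R_i(s)$, and the second at all later steps. This gives
$$\|y^{(\ell)}-s\|\le3\min_iR_i(s)+(1-\lambda)\sum_iR_i(s).$$
Each $R_i$ is Lipschitz, hence square integrable under the prior. Choose $\lambda$ so close to 1 that the last term has mean square at most $q^n$. The claim now follows from (7). ∎
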